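\documentclass{article}
\usepackage[text={39pc,50.3pc},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\LD}{\lambda\delta}
\newcommand{\LY}{\Lambda_\infty}
\newcommand{\cast}{\textup{\copyright}}
\newcommand{\bd}{\mathsf{b}}
\newcommand{\fl}{\mathsf{f}}
\newcommand{\clo}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\low}[1]{\lfloor #1\rfloor}
\newcommand{\wt}[1]{\lVert #1\rVert}
\newcommand{\xs}{\rightsquigarrow}
\newcommand{\conv}{\leftrightarrow^*}
\newcommand{\inh}{\mathrel{\triangleright}}

\title{Weighing the Very Big Trees\\ in the Formal System $\LD$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guidi's formal system $\LD$ is a $\lambda$-calculus with definitions and type
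annotations, in which terms serve as types. Its ``very big tree'' theorem
concerns a term that has an arity (a simple type) in an environment. It says
that every sequence of proper steps of reduction, type inference and passage to
a subterm is finite, even when the steps act on the environment too.

The original proof goes through reducibility candidates, a normalization theorem
for environments, and a rearrangement of the different kinds of steps.

We prove the theorem directly. Six equations interpret the terms having an arity
as monotone functionals, in the manner of Gandy, and yield a natural number that
every proper step decreases. Induction on the same interpretation then shows
that reduction preserves validity, and preserves the degree and, up to
conversion, the static types of valid terms. The first proof uses no outside
result. The second uses just the classical Church--Rosser theorem for
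$\beta$-reduction.
\end{abstract}

\section{Introduction}

In the languages of the Automath family the type of a term is again a term, so
we can take its type in turn, reduce it, or pass to one of its subterms. The
``big tree'' of a term collects all sequences of such steps. De Vrijer
\cite{dV75} proved that these trees are well founded in his calculus
$\lambda\lambda$, and van Daalen \cite{vD80} developed the subject for the
Automath languages.

The main theorem of Guidi \cite{Gui14} carries this result to $\LD$, a calculus
that extends $\LY$ \cite{vBJ94} with definitions, annotations and environments.
The nodes of the tree are now closures $\clo{L,T}$. A step may also reduce the
environment $L$, or change at will the entries on which $T$ does not depend.
The theorem asserts that, if $T$ has an atomic arity in $L$, then no path of this
``very big'' tree contains infinitely many proper steps. It provides the
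induction principle with which Guidi proves that reduction preserves validity.

The proof in \cite{Gui14} has three stages. Reducibility candidates with seven
saturation conditions give strong normalization for the steps on terms. A theory
of lazy equivalence, pointwise union and co-normalization transfers this property
to environments. Finally, commutation lemmas sort the steps of a path by kind.
The later treatment of a successor system \cite{Gui21} dispenses with degrees,
but keeps the decomposition of paths and the refinements of environments.

We replace the three stages with one inequality. To each closure having an arity
we assign a natural number $\wt{L,T}$, its weight, and we show that
\[
2\wt{L,T}+|L|
\]
decreases at every proper step and is constant at the other steps
(Theorem~\ref{th:big}). Here $|L|$ is the length of $L$. The hypotheses are those
of \cite{Gui14}. In particular, the entries on which $T$ does not depend need not
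have an arity.

The idea is the following. An occurrence of a variable declared with type $W$ may
be replaced by $W$ in a type step, or by an argument $V$ after a $\beta$-step,
and different occurrences may choose differently. So we let an abstraction
evaluate its body with the variable set to the \emph{sum} of the value of $W$ and
of the value received. The $\beta$-reductum of $\LD$ defines the variable as $V$
annotated with $W$, and we interpret annotations by a sum as well. Thus the redex
and the reductum evaluate the body at the same point, and not even a substitution
lemma is needed. We also add the least value of each argument, label and
definiens to the value of the enclosing term. This pays for the steps to subterms
and for the steps in the environment.

Normalization by monotone functionals is due to Gandy \cite{Gan80}, and was
refined by de Vrijer \cite{dV87} and van de Pol \cite{vdP96}. Weakly monotone
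functionals collapsed to numbers, as here, appear in \cite{BHM23}. The closest
precedent, as we recall it, is van Benthem Jutting's use of the method for
$\beta$-reduction in $\LY$ \cite{vBJ94}. Weighing a variable one more than its
declared bound is familiar from the termination of subtyping algorithms
\cite{CP94}. The annotated $\beta$-reductum is Guidi's device. Our contribution
is an interpretation that accounts for all steps of the very big tree at once.

We also prove the other two main results of \cite{Gui14}, confluence and
preservation, so that none of the three rests on a lemma of that article. For
confluence we unfold definitions, following the interpretation method of
\cite{Har89} (see \cite{SP94} for definitions). For preservation we keep the plan
of a simultaneous induction from \cite{vD80,Gui14}, but the induction is on the
weight, and one replacement property does the work of the refinements.

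Section~\ref{sec:defs} contains the definitions, Section~\ref{sec:props} the
proofs, and Section~\ref{sec:concl} some closing remarks. The very big tree
theorem needs just Sections~\ref{sub:lang} to~\ref{sub:weights}, and its whole
proof is in Sections~\ref{sub:sem} and~\ref{sub:big}.
Appendix~\ref{app:pointers} matches our statements with those of \cite{Gui14}.

\section{Definition of $\LD$}\label{sec:defs}

We recall from \cite{Gui14} the language (Section~\ref{sub:lang}), reduction
(Section~\ref{sub:red}), arities (Section~\ref{sub:arity}), very big trees
(Section~\ref{sub:trees}) and validity (Section~\ref{sub:valid}). Weights are
introduced in Section~\ref{sub:weights}. We write variables by name rather than
by de Bruijn index, which makes relocation implicit.

Throughout, $h,g:\mathbb N\to\mathbb N$ are arbitrary functions such that
$k<h(k)$ and $g(h(k))=\max(g(k)-1,0)$. They give the type and the degree of a
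sort.

\subsection{Language}\label{sub:lang}

\begin{definition}[terms, environments and closures]
Terms and environments are generated by
\begin{align*}
T,U,V,W,X,Y &::= {\star}k \mid x \mid \delta_xV.T \mid \lambda_xW.T
 \mid @V.T \mid \cast W.T\\
J,K,L &::= {\star} \mid L.\delta_xV \mid L.\lambda_xW
\end{align*}
The terms are, in order: a sort, a variable, the abbreviation ``let $x=V$ in
$T$'', an abstraction, the application of $T$ to $V$, and $T$ annotated with the
type $W$. An environment is a list of definitions $\delta_xV$ and declarations
$\lambda_xW$, its \emph{entries}. A \emph{closure} is a pair $\clo{L,T}$. We let
$\bd$ stand for $\delta$ or $\lambda$, and $\fl$ for $@$ or $\cast$. The
\emph{components} of $\bd_xW.T$ and of $\fl W.T$ are $W$ and $T$.\qed
\end{definition}

Terms are taken up to renaming of bound variables, which are always chosen fresh.
In $L.\bd_xW$ the variable $x$ occurs neither in $L$ nor in $W$. When we compare
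environments of equal length, their corresponding entries bind the same variable.

\begin{definition}[lazy equivalence]
The entries of $L$ \emph{hereditarily referred} by $T$ form the least set that
contains the entries of the free variables of $T$ and, along with $\bd_xW$, the
entries of the free variables of $W$. We write $L\equiv_TL'$ when $|L|=|L'|$ and
these entries are the same in $L$ and in $L'$.\qed
\end{definition}

The reducts, the arity, the value, the degree, the static types and the validity
of $T$ in $L$ are all defined below by rules that consult just the entries
hereditarily referred by $T$. Moreover, the reducts and the static types of $T$
refer to no further entries. Hence these notions are not affected by inserting,
removing or changing other entries. We call this fact \emph{locality}. In each
case it is an immediate induction on the definition.

\subsection{Reduction and Extended Reduction}\label{sub:red}

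\begin{definition}[transitions and sequential steps]
The ordinary transitions in $L$ are on the left, and the additional transitions
for type inference are on the right.
\[
\begin{array}{ll@{\qquad\quad}ll}
(\beta)& @V.\lambda_xW.X\to\delta_x(\cast W.V).X
 &(s)& {\star}k\xs{\star}h(k)\ \text{ if } g(k)>0\\
(\delta)& x\to W\ \text{ if $\delta_xW$ is in $L$}
 &(l)& x\xs W\ \text{ if $\lambda_xW$ is in $L$}\\
(\epsilon)& \cast W.X\to X
 &(e)& \cast W.X\xs W\\
(\zeta)& \delta_xW.X\to X\ \text{ if $x$ is not free in $X$}\\
(\theta)& @V.\delta_xW.X\to\delta_xW.@V.X
\end{array}
\]
A step $L\vdash T\to T'$ performs one ordinary transition at any position of $T$,
where the body of $\bd_xW.X$ is reduced in the environment extended with
$\bd_xW$. An extended step $L\vdash T\xs T'$ performs any of the eight
transitions in the same way. A star denotes the reflexive and transitive closure.
\emph{Conversion} $L\vdash T\conv T'$ is the equivalence generated by $\to$.\qed
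\end{definition}

We omit $L$ when it is clear. The results of \cite{Gui14} are stated with
parallel steps.

\begin{definition}[parallel steps]
The relation $L\vdash T\Rightarrow T'$ is generated by the next rules. Each primed
letter on a right-hand side stands for a premise $V\Rightarrow V'$,
$W\Rightarrow W'$ or $X\Rightarrow X'$, in the environment where the unprimed
term stands.
\begin{gather*}
{\star}k\Rightarrow{\star}k\qquad x\Rightarrow x\qquad
\bd_xW.X\Rightarrow\bd_xW'.X'\qquad \fl V.X\Rightarrow\fl V'.X'\qquad
\cast W.X\Rightarrow X'\\
@V.\lambda_xW.X\Rightarrow\delta_x(\cast W'.V').X'\qquad
@V.\delta_xW.X\Rightarrow\delta_xW'.@V'.X'\\
x\Rightarrow W'\ \text{ if $\delta_xW$ is in $L$}\qquad
\delta_xW.X\Rightarrow X'\ \text{ if $x$ is not free in $X'$}
\end{gather*}
The extended relation $\Rrightarrow$ has the same rules and three more:
${\star}k\Rrightarrow{\star}h(k)$ if $g(k)>0$; $x\Rrightarrow W'$ if $\lambda_xW$
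is in $L$; and $\cast W.X\Rrightarrow W'$. For environments,
${\star}\Rightarrow{\star}$, and $K.\bd_xW\Rightarrow K'.\bd_xW'$ if
$K\Rightarrow K'$ and $K\vdash W\Rightarrow W'$. The relation
$L\Rrightarrow L'$ is defined likewise.\qed
\end{definition}

A sequential step is a parallel step. Conversely, we can perform a parallel step
by reducing $X$, then the other components, and then firing the transition, if
any. For a variable, we fire first and then reduce $W$. So, on terms,
\begin{equation}\label{eq:seq}
{\to}\subseteq{\Rightarrow}\subseteq{\to^*}
\qquad\text{and}\qquad
{\xs}\subseteq{\Rrightarrow}\subseteq{\xs^*}.
\end{equation}

\subsection{Atomic Arity Assignment}\label{sub:arity}

\begin{definition}[atomic arities and their assignment]
The arities are $A,B::={\star}\mid B\supset A$. The judgment $L\vdash T:A$ is
generated by
\begin{gather*}
\frac{}{L\vdash{\star}k:{\star}}\qquad
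\frac{K\vdash W:B}{K.\bd_xW.J\vdash x:B}\qquad
\frac{L\vdash W:B\quad L.\delta_xW\vdash X:A}{L\vdash\delta_xW.X:A}\\[1ex]
\frac{L\vdash W:B\quad L.\lambda_xW\vdash X:A}{L\vdash\lambda_xW.X:B\supset A}
\qquad
\frac{L\vdash V:B\quad L\vdash X:B\supset A}{L\vdash @V.X:A}\qquad
\frac{L\vdash W:A\quad L\vdash X:A}{L\vdash\cast W.X:A}
\end{gather*}
We then also say that the closure $\clo{L,T}$ has an arity.\qed
\end{definition}

The rules are syntax-directed, so the arity is unique. If $T$ has an arity, so do
its free variables, and the judgment depends on $L$ just through their arities.

\subsection{Very Big Trees}\label{sub:trees}

\begin{definition}[direct subclosure]
The relation $\sqsupset$ consists of
\begin{gather*}
\clo{L,\bd_xW.X}\sqsupset\clo{L,W}\qquad
\clo{L,\bd_xW.X}\sqsupset\clo{L.\bd_xW,X}\\
\clo{L,\fl V.X}\sqsupset\clo{L,V}\qquad
\clo{L,\fl V.X}\sqsupset\clo{L,X}\qquad
\clo{K.\bd_xW,x}\sqsupset\clo{K,W}
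\end{gather*}
and of the \emph{drops} $\clo{K.J,T}\sqsupset\clo{K,T}$, where $J$ is not empty
and binds no free variable of $T$.\qed
\end{definition}

\begin{definition}[$qrst$-steps and strong normalization]
A \emph{$qrst$-step} from $\clo{L,T}$ to $\clo{L',T'}$ is one of the following.
\begin{center}
\begin{tabular}{lll}
$s$-step & $\clo{L,T}\sqsupset\clo{L',T'}$ & always proper\\
$rt$-step on the term & $L'=L$ and $L\vdash T\Rrightarrow T'$
 & proper if $T\ne T'$\\
$rt$-step on the environment & $T'=T$ and $L\Rrightarrow L'$
 & proper if $L\not\equiv_TL'$\\
$q$-step & $T'=T$ and $L\equiv_TL'$ & never proper
\end{tabular}
\end{center}
The \emph{very big tree} of a closure consists of the sequences of $qrst$-steps
that start from it. A closure is \emph{strongly normalizing}, inductively, if so
is every closure that it reaches in one proper step.\qed
\end{definition}

Notice that every step that is not proper is a $q$-step.

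\subsection{Weights}\label{sub:weights}

\begin{definition}[values]
Let $M_\star=\mathbb N$, and let $M_{B\supset A}$ be the set of the weakly
monotone functions from $M_B$ to $M_A$, with pointwise order and pointwise sum.
A natural number also denotes the corresponding constant functional in each
$M_A$, so $0$ is the least element. We write $a\succ b$ for $a\ge b+1$. The
natural number $\low a$ is $a$ itself if $a\in M_\star$, and is $\low{a(0)}$
otherwise.\qed
\end{definition}

The map $a\mapsto\low a$ is monotone and additive, and sends the constant $n$ to
$n$. Hence $a\succ b$ implies $\low a>\low b$, and $\low{a(b)}\ge\low a$ when $a$
is a function.

\begin{definition}[interpretation]\label{def:sem}
Let $L\vdash T:A$. A \emph{valuation} $\rho$ is a partial map from variables to
values. It \emph{fits} $\clo{L,T}$ if $\rho(x)\in M_B$ whenever $x$ is free in $T$
and $L\vdash x:B$. In that case $\sem T\rho$ is given by the next equations,
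where $v=\sem V\rho$ and $w=\sem W\rho$.
\begin{align*}
\sem{{\star}k}\rho&=g(k)
 &\sem{\delta_xW.X}\rho&=\sem X\rho[x\mapsto w]+\low w+1\\
\sem x\rho&=\rho(x)+1
 &(\sem{\lambda_xW.X}\rho)(a)&=\sem X\rho[x\mapsto w+a]+\low w+1\\
\sem{\cast W.X}\rho&=w+\sem X\rho+1
 &\sem{@V.X}\rho&=2\cdot(\sem X\rho)(v+1)+\low v+1
\end{align*}
Here $a$ ranges over $M_B$, where $B$ is the arity of $W$.\qed
\end{definition}

The equations do not mention $L$, and read $\rho$ just at the free variables of
the term. Theorem~\ref{th:sem}(1) confirms that $\sem T\rho\in M_A$.

\begin{definition}[admissible valuations and weight]
A valuation $\rho$ is \emph{admissible} for $L$ if, for every entry $\bd_xW$ of
$L$ in which $W$ has an arity $B$, we have $\rho(x)\in M_B$ and
$\rho(x)\ge\sem W\rho$. The \emph{canonical} valuation $\rho_L$ is empty for
$L={\star}$, and
\[
\rho_{K.\bd_xW}=
\begin{cases}
\rho_K[x\mapsto\sem W\rho_K]&\text{if $W$ has an arity in $K$,}\\
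\rho_K&\text{otherwise.}
\end{cases}
\]
It is admissible for $L$, with equalities. If $T$ has an arity in $L$, the
\emph{value} of $\clo{L,T}$ is $\sem{L,T}=\sem T\rho_L$, and its \emph{weight} is
$\wt{L,T}=\low{\sem{L,T}}$.\qed
\end{definition}

\subsection{Stratified Validity}\label{sub:valid}

\begin{definition}[degree and iterated static type]
The degree $\deg_LT$ and the $n$-iterated static type $\tau^n_LT$ are computed as
follows.
\[
\begin{array}{l|l|l}
T&\deg_LT&\tau_L^nT\\\hline
{\star}k&g(k)&{\star}h^n(k)\\
x,\text{ with }L=K.\delta_xW.J&\deg_KW&\tau_K^nW\\
x,\text{ with }L=K.\lambda_xW.J&\deg_KW+1
 &x\text{ if }n=0,\text{ and }\tau_K^{n-1}W\text{ otherwise}\\
\bd_xW.X&\deg_{L.\bd_xW}X&\bd_xW.\tau^n_{L.\bd_xW}X\\
@V.X&\deg_LX&@V.\tau_L^nX\\
\cast W.X&\deg_LX&\tau_L^nX
\end{array}
\]
Both are undefined if the computation of the degree meets a variable without an
entry.\qed
\end{definition}

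\begin{definition}[stratified validity]\label{def:valid}
The terms \emph{valid} in $L$ are generated by these rules.
\begin{enumerate}
\item Every sort is valid. If $W$ is valid in $K$, then $x$ is valid in
$K.\bd_xW.J$.
\item $\bd_xW.X$ is valid if $W$ is valid in $L$ and $X$ is valid in $L.\bd_xW$.
\item $\cast W.X$ is valid if $W$ and $X$ are valid, $\deg X\ge1$, and
$\tau^0W\to^*W_0$ and $\tau^1X\to^*W_0$ for some $W_0$.
\item $@V.X$ is valid if $V$ and $X$ are valid, $\deg V\ge1$, and
$\tau^1V\to^*W_0$ and $\tau^mX\to^*\lambda_yW_0.U_0$ for some $W_0$, $U_0$ and
$m\le\deg X$.\qed
\end{enumerate}
\end{definition}

We collect in one relation the properties that reduction will preserve.

\begin{definition}[inheritance]
We write $\clo{L,T}\inh\clo{L',T'}$ when both closures are valid,
$\deg_LT=\deg_{L'}T'$, and $L'\vdash\tau^n_LT\conv\tau^n_{L'}T'$ for every $n$.
If $L'=L$ we write $L\vdash T\inh T'$, which is an equivalence on the terms valid
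in $L$.\qed
\end{definition}

\section{Propositions on $\LD$}\label{sec:props}

We study the interpretation (Section~\ref{sub:sem}) and deduce the very big tree
theorem (Section~\ref{sub:big}). Then we turn to confluence
(Section~\ref{sub:conf}) and to preservation (Section~\ref{sub:pres}).

\subsection{Results on the Interpretation}\label{sub:sem}

\begin{theorem}[interpretation]\label{th:sem}
Let $L\vdash T:A$.
\begin{enumerate}
\item \textup{(monotonicity)}\\
If $\rho$ fits $\clo{L,T}$ then $\sem T\rho\in M_A$. If $\rho'$ fits too, and
$\rho(y)\ge\rho'(y)$ for every $y$ free in $T$, then $\sem T\rho\ge\sem T\rho'$.
\item \textup{(strict monotonicity)}\\
If moreover $\rho(y)\succ\rho'(y)$ for some $y$ free in $T$, then
$\sem T\rho\succ\sem T\rho'$.
\item \textup{(decrease along extended reduction)}\\
If $L\vdash T\xs T'$ then $L\vdash T':A$, and $\sem T\rho\succ\sem{T'}\rho$ for
every $\rho$ admissible for $L$.
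\end{enumerate}
\end{theorem}

\begin{proof}
We prove Clauses (1) and (2) together by induction on $T$. Write $v,w,t$ for the
values of $V,W,X$ at $\rho$, and $v',w',t'$ for those at $\rho'$. Sorts,
variables and annotations are immediate. For $T=\lambda_xW.X$ the induction
hypothesis gives $w\ge w'$ and then, whenever $a\ge a'$,
\begin{equation}\label{eq:bind}
\sem X\rho[x\mapsto w+a]\ \ge\ \sem X\rho'[x\mapsto w'+a'],
\qquad \low w\ge\low{w'}.
\end{equation}
Taking $\rho'=\rho$ shows that $\sem T\rho$ is a monotone function, and taking
$a'=a$ shows $\sem T\rho\ge\sem T\rho'$. In Clause (2), either $y$ is free in $X$
and the first inequality holds with $\succ$, or $y$ is free in $W$ and the second
is strict. The case $T=\delta_xW.X$ is the same with $a=a'=0$. For $T=@V.X$ we
have
\begin{equation}\label{eq:appl}
t(v+1)\ \ge\ t'(v+1)\ \ge\ t'(v'+1),\qquad \low v\ge\low{v'}.
\end{equation}
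The first inequality holds with $\succ$ if $t\succ t'$, and the last is strict if
$v\succ v'$.

We prove Clause (3) by induction on the position of the transition. At the root,
the arity is preserved by inspection of the rules. For $\beta$, observe that $V$
and $W$ have the same arity, so $x$ has that arity both in $L.\lambda_xW$ and in
$L.\delta_x(\cast W.V)$. The values are as follows.
\[
\begin{array}{c|l|l|l}
&\text{redex}&\text{reductum}&\text{where}\\\hline
s&g(k)&g(k)-1&g(k)>0\\
\delta,\ l&\rho(x)+1&w&\rho(x)\ge w\text{ by admissibility}\\
\epsilon&w+t+1&t&\\
e&w+t+1&w&\\
\zeta&t+\low w+1&t&\\
\beta&2u+2\low w+\low v+3&u+\low w+\low v+2&u=\sem X\rho[x\mapsto w+v+1]\\
\theta&2u+2\low w+\low v+3&2u+\low w+\low v+2&u=(\sem X\rho[x\mapsto w])(v+1)
\end{array}
\]
In each row the redex exceeds the reductum by at least $1$.

Now let the transition occur in a component of $T$. That component keeps its
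arity by the induction hypothesis, hence so does $T$. If it is the body $X$ of
$\bd_xW.X$, we apply the induction hypothesis to each $\rho[x\mapsto w+a]$, which
is admissible for $L.\bd_xW$. If it is the component $W$ of $\bd_xW.X$, then
$\low w$ decreases strictly, and the value of the body does not increase by
Clause (1). For an application we use \eqref{eq:appl}, where $t'$ and $v'$ are now
the values of the components after the step. For an annotation, one summand
decreases by at least $1$ and the others are unchanged.
\end{proof}

\subsection{Results on Very Big Trees}\label{sub:big}

\begin{theorem}[weights along $qrst$-steps]\label{th:wt}
Let $L\vdash T:A$.
\begin{enumerate}
\item \textup{($q$-step)}\\
If $L\equiv_TL'$ then $L'\vdash T:A$ and $\sem{L,T}=\sem{L',T}$.
\item \textup{($s$-step)}\\
If $\clo{L,T}\sqsupset\clo{L',T'}$ then $T'$ has an arity in $L'$. The weight is
unchanged by a drop, and decreases strictly in the other cases.
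\item \textup{($rt$-step on the term)}\\
If $L\vdash T\xs^*T'$, in particular if $L\vdash T\Rrightarrow T'$, then
$L\vdash T':A$, and $\sem{L,T}\succ\sem{L,T'}$ unless $T=T'$.
\item \textup{($rt$-step on the environment)}\\
If $L\Rrightarrow L'$ then $L'\vdash T:A$ and $\sem{L,T}\ge\sem{L',T}$. This holds
with $\succ$ unless $L\equiv_TL'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clause (1) and the case of a drop are instances of locality. In the other cases
of Clause (2), the arity of $T'$ is a premise of the rule for $T$, and
Definition~\ref{def:sem} gives
\begin{align*}
\wt{L,\bd_xW.X}&=\wt{L,W}+\wt{L.\bd_xW,X}+1,\\
\wt{L,\fl V.X}&\ge\wt{L,V}+\wt{L,X}+1,\\
\wt{K.\bd_xW,x}&=\wt{K,W}+1.
\end{align*}
Clause (3) follows from Theorem~\ref{th:sem}(3) for $\rho_L$ and from
\eqref{eq:seq}.

We prove Clause (4) for all $T$ by induction on $|L|$. The empty case is trivial,
so let $L=K.\bd_xW$ and $L'=K'.\bd_xW'$, with $K\Rrightarrow K'$ and
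$K\vdash W\Rrightarrow W'$. If $T$ is a variable other than $x$, the induction
hypothesis applies by locality. If $T=x$, then Clause (3) and the induction
hypothesis give $K'\vdash W':A$ and
\[
\rho_L(x)=\sem{K,W}\ \ge\ \sem{K,W'}\ \ge\ \sem{K',W'}=\rho_{L'}(x).
\]
One of the two inequalities holds with $\succ$, unless $W=W'$ and
$K\equiv_{W'}K'$, that is, unless $L\equiv_xL'$. Now let $T$ be arbitrary. By the
previous cases, each free variable $y$ of $T$ keeps its arity and satisfies
$\rho_L(y)\ge\rho_{L'}(y)$. If $L\not\equiv_TL'$, then $L\not\equiv_yL'$ for one
such $y$, so that $\rho_L(y)\succ\rho_{L'}(y)$. We conclude by
Theorem~\ref{th:sem}(1) and (2).
\end{proof}

\begin{theorem}[very big tree theorem]\label{th:big}
If $L\vdash T:A$ then $\clo{L,T}$ is strongly normalizing, for each $h$ and $g$.
More precisely, every sequence of $qrst$-steps from $\clo{L,T}$ contains at most
$2\wt{L,T}+|L|$ proper steps.
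\end{theorem}

\begin{proof}
By Theorem~\ref{th:wt}, every closure $\clo{K,U}$ in the sequence has an arity,
so the natural number $2\wt{K,U}+|K|$ is defined. A $q$-step changes neither the
weight nor the length. A drop keeps the weight and decreases the length. Any
other proper step decreases the weight by at least $1$ and increases the length
by at most $1$. So the number decreases at every proper step, and is constant at
the other steps. The bound follows, and so does strong normalization, by
induction on this number.
\end{proof}

\subsection{Results on Reduction}\label{sub:conf}

A term is \emph{pure} if it contains neither abbreviations nor annotations. On
pure terms, let $\to_\beta$ replace $@V.\lambda_xW.X$ with the substitution
instance $X[V/x]$ at any position, labels included. We use the classical
Church--Rosser theorem: \emph{two pure terms related by the equivalence that
$\to_\beta$ generates have a common $\to_\beta^*$-reduct}. It holds with no typing
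assumption; see \cite{Ned73}, or the confluence of orthogonal systems in
\cite{KOR93}.

\begin{theorem}[conversion]\label{th:conf}\hfil
\begin{enumerate}
\item \textup{(confluence)}\\
If $L\vdash T_1\conv T_2$ then $L\vdash T_1\to^*T$ and $L\vdash T_2\to^*T$ for
some $T$.
\item \textup{(conversion with an abstraction)}\\
If $L\vdash T\conv\lambda_xW.U$ then $L\vdash T\to^*\lambda_xW_0.U_0$ and
$L\vdash W\to^*W_0$ for some $W_0$ and $U_0$. If moreover $T=\lambda_xW'.U'$,
then $L\vdash W'\conv W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Expanding every occurrence of $x$, and then using $\zeta$, we obtain
\begin{equation}\label{eq:subst}
L.\delta_xW\vdash X\to^*X[W/x]
\qquad\text{and}\qquad
L\vdash\delta_xW.X\to^*X[W/x].
\end{equation}
Define the pure term $T^\circ$ by $(\cast W.X)^\circ=X^\circ$ and
$(\delta_xW.X)^\circ=X^\circ[W^\circ/x]$, letting $^\circ$ commute with the other
constructors. Let $\sigma_L$ perform the substitution $[W^\circ/x]$ for each
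definition $\delta_xW$ of $L$, starting from the last one. We need three facts.

(a) $L\vdash T\to^*T^\circ\sigma_L$. Indeed $T\to^*T^\circ$ by induction on $T$,
using $\epsilon$ and \eqref{eq:subst}. Each substitution of $\sigma_L$ is then
performed by the steps $x\to W\to^*W^\circ$.

(b) If $L\vdash T\to T'$ then $T^\circ\sigma_L\to_\beta^*T'^\circ\sigma_L$. At the
root, $\beta$ gives one $\to_\beta$-step, and the other transitions give
equalities. Inside an abbreviation we use induction and the identities
\[
(\delta_xW.X)^\circ\sigma_L=X^\circ\sigma_{L.\delta_xW}
=(X^\circ\sigma_L)[W^\circ\sigma_L/x],
\]
the first for a step in $X$ and the second for a step in $W$. Inside the other
constructors the induction is immediate.

(c) A $\to_\beta$-step is performed by $\beta$, $\epsilon$ and \eqref{eq:subst}.

In Clause (1), the terms $T_1^\circ\sigma_L$ and $T_2^\circ\sigma_L$ have a common
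$\to_\beta^*$-reduct by (b) and the Church--Rosser theorem. It is a reduct of $T_1$
and of $T_2$ by (a) and (c). Clause (2) follows, since a step from an abstraction
must occur in one of its components.
\end{proof}

\subsection{Results on Stratified Validity}\label{sub:pres}

\begin{theorem}[static types and validity]\label{th:st}\hfil
\begin{enumerate}
\item \textup{(iteration of static types)}\\
If $T$ has an arity in $L$, then its degree and its static types are defined,
$T\to^*\tau^0T$, and $\tau^n\tau^mT=\tau^{m+n}T$ for all $m$ and $n$. If moreover
$m\le\deg T$, then $\deg\tau^mT=\deg T-m$ and $T\xs^*\tau^mT$.
\item \textup{(validity implies strong normalization)}\\
A valid closure has an arity, and so it is strongly normalizing.
\item \textup{(validity in terms of conversion)}\\
Let $V$, $W$ and $X$ be valid in $L$. Then $\cast W.X$ is valid iff $\deg X\ge1$
and $W\conv\tau^1X$. Moreover, $@V.X$ is valid iff $\deg V\ge1$ and
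\begin{equation}\label{eq:app}
\tau^mX\conv\lambda_y(\tau^1V).U
\quad\text{for some $U$ and some $m\le\deg X$.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Clause (1) is proved by induction on the derivation of the arity, reading off the
table that defines $\deg$ and $\tau$. The required steps are $s$ for a sort ($m$
times), $\delta$ for a defined variable, $l$ for a declared variable when $m>0$,
and $\epsilon$ for an annotation.

Clause (2) is proved by induction on validity. By Clause (1) and
Theorem~\ref{th:wt}(3), the static types and the reducts mentioned in
Definition~\ref{def:valid} have the arity of the term they come from. So in
$\cast W.X$ both components have the arity of $W_0$. In $@V.X$ the term $V$ has
the arity $B$ of $W_0$, and $X$ has the arity of $\lambda_yW_0.U_0$, which has the
form $B\supset A$. Then Theorem~\ref{th:big} applies.

Clause (3) follows from $W\to^*\tau^0W$ and from Theorem~\ref{th:conf}.
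\end{proof}

From now on we read the side conditions of validity in the form of Clause (3).
They depend just on the degrees of the components, and on the components and
their static types up to conversion.

\begin{theorem}[replacement of an entry]\label{th:repl}
Let $L=K.E.J$ and $L'=K.E'.J$, where the entries $E$ and $E'$ bind $x$. If $E$ is
a definition $\delta_xW$, assume $K.E'\vdash x\conv W$.
\begin{enumerate}
\item \textup{(transfer of conversion)}\\
Terms convertible in $L$ are convertible in $L'$.
\item \textup{(transfer of validity)}\\
If $\clo{K.E,x}\inh\clo{K.E',x}$, then $\clo{L,T}\inh\clo{L',T}$ for every $T$
valid in $L$.
\item \textup{(two instances)}\\
All the assumptions of Clause \textup{(2)} hold in these cases:
\begin{enumerate}
\item $E=\bd_xW$ and $E'=\bd_xW'$, where $K\vdash W\to^*W'$ and
$K\vdash W\inh W'$;
\item $E=\lambda_xW$ and $E'=\delta_x(\cast W.V)$, where $\cast W.V$ is valid in
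$K$ and $K\vdash W\inh\tau^1V$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Clause (1) holds because the only ordinary transition that consults $E$ is the
$\delta$-expansion of $x$.

We prove Clause (2) for all $J$ by induction on the validity of $T$. A sort or a
variable of $K$ is settled by locality, and $x$ by the assumption. For a variable
of $J$ we apply the induction hypothesis to the term in its entry. For $\bd_yW.X$
we apply it to $W$, and to $X$ with $J.\bd_yW$ in place of $J$. For $\fl V.X$ it
says that the components are valid in $L'$, with the same degrees and with
convertible static types. So the side condition holds in $L'$ by Clause (1), and
the claims on the degree and on the static types follow from those for $X$.

In Clause (3a) we have $x\to W'\conv W$ in $K.E'$ if $\bd=\delta$. The degree and
the static types of $x$ are read off from those of $W$ and of $W'$ in the same
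way, so the rest follows from $W\inh W'$. In Clause (3b) the variable $x$ is valid
on both sides, and its degrees are $\deg W+1$ and $\deg V$. They are equal since
$\deg W=\deg\tau^1V=\deg V-1$. Its static types for $n=0$ are $x$ and $\tau^0V$,
and $x\to\cast W.V\to V\to^*\tau^0V$ in $K.E'$. For $n>0$ they are $\tau^{n-1}W$
and $\tau^nV=\tau^{n-1}\tau^1V$, which are convertible by assumption.
\end{proof}

\begin{theorem}[preservation]\label{th:pres}
Let $T$ be valid in $L$.
\begin{enumerate}
\item \textup{(preservation by static type)}\\
If $n\le\deg T$ then $\tau^nT$ is valid in $L$.
\item \textup{(preservation by computation)}\\
If $L\vdash T\to^*T'$ then $L\vdash T\inh T'$. In particular, $T'$ is valid
in $L$.
\item \textup{(preservation by conversion)}\\
If $T'$ is valid in $L$ and $L\vdash T\conv T'$, then $L\vdash T\inh T'$.
\item \textup{(preservation by reduction, general form)}\\
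If $L\vdash T\Rightarrow T'$ and $L\Rightarrow L'$, then
$\clo{L,T}\inh\clo{L',T'}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By confluence, Clause (3) follows from Clause (2) for $T$ and for $T'$. We prove
Clauses (1) and (2) together by induction on $\wt{L,T}$. Call a term \emph{light}
if, in its environment, it is valid and has weight less than $\wt{L,T}$. So
Clauses (1) to (3) are available for light terms. The proper subterms of $T$ are
light by Theorem~\ref{th:wt}(2), and so is the term in the entry of $T$, if $T$ is
a variable. If $X$ is light and $m\le\deg X$, then $\tau^mX$ is light by
Clause (1), Theorem~\ref{th:st}(1) and Theorem~\ref{th:wt}(3).

\medskip\noindent\emph{Clause (1).}
Unless $T$ is an application, $\tau^nT$ is a sort, or $T$ itself, or a static type
of a light term within its degree, possibly under the binder of $T$. Hence it is
valid. Let $T=@V.X$, with $m$ as in \eqref{eq:app}. The term $Y=\tau^nX$ is valid,
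and we must check \eqref{eq:app} for $@V.Y$. If $n\le m$, then
$\tau^{m-n}Y=\tau^mX$ and $m-n\le\deg Y$, as required. If $n>m$,
Theorem~\ref{th:conf}(2) gives $\tau^mX\to^*\lambda_yW_0.U_0$ with
$W_0\conv\tau^1V$. Clause (2) for the light term $\tau^mX$ yields
\[
\tau^0Y=\tau^{n-m}\tau^mX\conv\lambda_yW_0.\tau^{n-m}U_0,
\]
so \eqref{eq:app} holds with exponent $0$.

\medskip\noindent\emph{Clause (2).}
It is enough to treat one step $T\to T'$, because $T'$ is then light by
Theorem~\ref{th:wt}(3), and the induction hypothesis covers the remaining steps.
\begin{itemize}
\item \emph{A step $Y\to Y'$ in a component.} We have $Y\inh Y'$, as $Y$ is light.
If $Y$ is the body of a binder, or a component of an application or of an
annotation, this preserves the side condition, if any, as well as the degree and,
up to conversion, the static types of $T$. If $T=\bd_xY.X$, then
Theorem~\ref{th:repl}(3a) gives $\clo{L.\bd_xY,X}\inh\clo{L.\bd_xY',X}$, whence
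$T\inh T'$.

\item \emph{Transitions $\delta$, $\epsilon$ and $\zeta$.} The term $T'$ is valid
by the premises of the validity of $T$ and by locality, and has the same degree.
We have $\tau^nT=\tau^nT'$ for $\delta$ and $\epsilon$. In the last case
$\tau^nT\to\tau^nT'$ by $\zeta$.

\item \emph{Transition $\theta$.} Here $T=@V.\delta_xW.X$ and $T'=\delta_xW.@V.X$.
Put $K=L.\delta_xW$. The side condition of $T$ reads
$L\vdash\delta_xW.Y\conv\lambda_y(\tau^1V).U$, where $Y=\tau^m_KX$ and
$m\le\deg_KX$. By \eqref{eq:subst} we get
$K\vdash Y\conv Y[W/x]\conv\lambda_y(\tau^1V).U$. So $@V.X$ is valid in $K$, and
$T'$ is valid in $L$. Both $T$ and $T'$ have the degree of $X$, and
$\tau^nT\to\tau^nT'$ by $\theta$.

\item \emph{Transition $\beta$.} Here $T=@V.E.X$ and $T'=E'.X$, where
$E=\lambda_xW$ and $E'=\delta_x(\cast W.V)$. Every static type of $E.X$ starts
with $E$, so \eqref{eq:app} and Theorem~\ref{th:conf}(2) give $W\conv\tau^1V$.
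As $\deg V\ge1$, the term $\cast W.V$ is valid. Both $W$ and $\tau^1V$ are light,
so $W\inh\tau^1V$ by Clause (3). Now Theorem~\ref{th:repl}(3b) gives
$\clo{L.E,X}\inh\clo{L.E',X}$. Hence $T'$ is valid, it has the degree of $T$, and
\[
\tau^nT=@V.E.\tau^n_{L.E}X\ \to\ E'.\tau^n_{L.E}X\ \conv\
E'.\tau^n_{L.E'}X=\tau^nT'.
\]
\end{itemize}
This completes the induction.

\medskip\noindent\emph{Clause (4).}
We have $L\vdash T\inh T'$ by Clause (2) and \eqref{eq:seq}. We pass from $L$ to
$L'$ one entry at a time, starting from the last one. Each move replaces an entry
$\bd_xW$ with $\bd_xW'$, where $W\to^*W'$ in the part of the environment that
precedes the entry. If $T'$ does not hereditarily refer to that entry, the move
satisfies $\inh$ by locality. Otherwise $W$ is valid, because the validity rules
check every hereditarily referred entry. Then $W\inh W'$ by Clause (2), and the
move satisfies $\inh$ by Theorem~\ref{th:repl}(3a). In both cases the move
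preserves conversions by Theorem~\ref{th:repl}(1), so these instances of $\inh$
compose.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

The very big tree theorem for $\LD$ (Theorem~\ref{th:big}) comes down to the
monotonicity of an interpretation, a table of eight transitions, and an induction
on the length of the environment. The proof uses no reducibility candidates, no
refinements, no normalization predicate for environments, and no commutation of
steps. Lazy equivalence enters just through its definition. We also obtain a
numerical bound on the proper steps of every path, which the statement in
\cite{Gui14} does not provide. Confluence (Theorem~\ref{th:conf}) and preservation
(Theorem~\ref{th:pres}) follow with the help of the classical Church--Rosser
theorem.

Unlike the proofs of \cite{Gui14}, ours have not been checked by machine, and
their formalization is a natural next step. It would also be worth adapting the
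weights to the successor system of \cite{Gui21}, where terms are compared up to
their sorts. The choice $g=0$ already makes the interpretation independent of the
sorts.

\appendix
\section{Pointers to the Original Statements}\label{app:pointers}

The main statements of \cite{Gui14} are proved here in the following places.

\begin{center}
\begin{tabular}{lll}
Statement in \cite{Gui14}&Section there&Here\\\hline
confluence of computation for terms&3.1&Theorem~\ref{th:conf}(1)\\
very big tree theorem&3.7&Theorem~\ref{th:big}\\
validity implies strong $qrst$-normalization&3.8&Theorem~\ref{th:st}(2)\\
preservation theorem, general form: PVT&3.8&Theorem~\ref{th:pres}(1)\\
preservation theorem, general form: PD, PVR, PT&3.8&Theorem~\ref{th:pres}(4)\\
preservation of validity by computation&3.8&Theorem~\ref{th:pres}(2)\\
preservation of conversion by static type&3.8&Theorem~\ref{th:pres}(3)
\end{tabular}
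\end{center}

The computations and the conversion of \cite{Gui14} are generated by parallel
steps, and coincide with ours by \eqref{eq:seq}. Our $\equiv_T$ is lazy
equivalence at level $0$, the only level occurring in $qrst$-steps. Property PT
and the last statement of the table are given there for $n$ up to the degree,
while the relation $\inh$ covers every $n$.

\end{document}
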